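# Mixing Near the Midpoint Eliminates the Curse of Separability: Heavy-Tailed Classes and the Sharp Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples Mixup needs to find the optimal decision boundary in binary linear classification. For two Gaussian classes with separability constant $\kappa$, Oh and Yun (2023) proved that $\tilde O(\kappa^2/\epsilon^4)$ examples suffice for error $\epsilon$, with the dimension $d$ held fixed. We show that the dependence on $\kappa$ disappears when the mixing weight is concentrated near $1/2$. For the ordinary $\mathrm{Beta}(\alpha,\alpha)$ rule with large $\alpha$, and for Midpoint Mixup, $O(d/\epsilon)$ examples suffice. This holds for heavy-tailed and imbalanced classes, and with only $n$ mixed points in place of $n^2$. For balanced Gaussian classes, we determine the error up to a factor $1+o(1)$ as the sample size, the separation and $\alpha$ grow at arbitrary relative rates, allowing $d$ proportional to $n$. This gives a closed formula for the sample complexity. For Midpoint Mixup the formula reads $(1+o(1))d/\epsilon$, and we prove that no learner has a better constant.

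## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on convex combinations of pairs of examples and of their labels. The mixing weight is usually drawn from $\mathrm{Beta}(\alpha,\alpha)$. The limit $\alpha=\infty$, where every pair is averaged, is called Midpoint Mixup (Guo, 2021; Chidambaram et al., 2023). Theory has explained the method through regularization (Carratino et al., 2022) and feature learning (Chidambaram et al., 2023; Zou et al., 2023).

The closest work to ours is that of Oh and Yun (2023), who consider two Gaussian classes with covariance proportional to $1/\kappa$. They show that plain logistic regression can need $\exp(\Omega(\kappa))$ examples to approach the Bayes direction, and call this the *curse of separability*. Their main result (Theorem 4.4) is that Mixup needs only $\tilde O(\kappa^2/\epsilon^4)$ examples. We know of no published improvement. Their bound still grows with $\kappa$, hides the dimension, and uses Gaussianity throughout. In contrast, Fisher's discriminant (Fisher, 1936) remains accurate on well-separated Gaussian classes, where logistic regression is inefficient (Efron, 1975).

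There are qualitative reasons to expect Mixup to resemble Fisher's rule. Chidambaram et al. (2023) observe that midpoint training favors equal margins, and Chidambaram and Ge (2025) show that the population Mixup loss favors features of low variance. Neither work bounds the sample complexity of finding the boundary. Buna et al. (2026) obtain minimax rates on Gaussian mixtures by early stopping, using an oracle stopping time and constants that depend on the mean and covariance.

### 1.1 Our Contributions

We show that the Mixup loss, with no reweighting or penalty, can be as accurate as the best possible learner. Below, $\Delta^2=\kappa\mu^\top\Sigma^{-1}\mu$, where $\pm\mu$ are the class means and $\Sigma/\kappa$ is the scale matrix of the noise.

- In Section 3, we give a finite-sample bound for general mixing rules and non-Gaussian classes (Theorem 3.1). It improves the bound of Oh and Yun for every rule they allow. For concentrated rules it becomes $O(d/\epsilon)$, *with no dependence on $\kappa$* (Corollary 3.2).
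- In Section 4, we find the exact asymptotic error of concentrated Mixup on Gaussian classes (Theorem 4.1). The sample complexity is asymptotic to
$$\frac{d}{2\epsilon}\left(1+\sqrt{1+\frac{8\epsilon(1-\epsilon)\Delta^2}{\alpha d}}\right).$$
- In Section 5, we prove a lower bound for all learners (Theorem 5.1). In the regime of Section 4, Mixup matches it, *including the constant*, exactly when $\alpha n/\Delta^2\to\infty$. Midpoint Mixup always does.

## 2 Problem Setting and Notation

**Data Generating Distribution.** We observe i.i.d. examples $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i\in[n]$, with $d,n\ge2$. Writing $s=2y-1$, we assume
$$x=s\big(\mu+\kappa^{-1/2}\Sigma^{1/2}\xi\big),$$
where $\Sigma$ is positive definite and $\|\mu\|^2=\|\Sigma\|$. The law of $\xi$ may depend on $s$. We write $\xi=(\zeta,U)\in\mathbb R\times\mathbb R^{d-1}$ in an orthonormal basis whose first vector points along $\Sigma^{-1/2}\mu$. The class imbalance is $\beta=\mathbb Es$.

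**Assumption 2.1.** For some $K\ge2$:

1. Each class has probability at least $1/K$.
2. $\mathbb E[\zeta\mid s]=0$ and $\mathbb E[U\mid\zeta,s]=0$.
3. $\mathbb E[\zeta^2\mid s]\le K$ and $\mathbb E[(1+\zeta^2)\|U\|^2\mid s]\le Kd$.
4. $\mathbb P(|h^\top\xi-z|\ge1/K\mid s)\ge1/K$ for all unit vectors $h$ and all $z\in\mathbb R$.

We call the noise *light-tailed* if also $\mathbb E[\exp(z\zeta)\mid s]\le\exp(Kz^2)$ and $\mathbb E[\exp(h^\top U)\mid\zeta,s]\le\exp(K\|h\|^2)$ for all $z$ and $h$.

Condition 2 is a form of the linearity condition of Li and Duan (1989). Assumption 2.1 holds with an absolute $K$ for balanced classes with Gaussian noise, or with multivariate $t$ noise having at least five degrees of freedom. It also covers independent centered coordinates with bounded variances and bounded densities, since their projections have bounded densities (Rudelson and Vershynin, 2015). Such noise need not have any moment above the second. The *Gaussian model* is the case $\beta=0$ with $\xi\sim N(0,\mathrm{Id})$ independent of $s$.

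**Separability Constant.** Our bounds depend on $(\kappa,\mu,\Sigma)$ only through $\Delta^2=\kappa\mu^\top\Sigma^{-1}\mu$. We have $\kappa\le\Delta^2\le\kappa\operatorname{cond}(\Sigma)$, where $\operatorname{cond}$ is the condition number.

**Bayes Optimal Classifier.** The target direction is $w_*=\Sigma^{-1}\mu$. For Gaussian noise it is normal to the Bayes boundary at any class proportions. More generally, suppose that $\beta=0$ and that $\xi$ is independent of $s$, with a density $p(\zeta,U)$ that is even in $U$ and a nonincreasing function of $|\zeta|$. After whitening, the class densities are $p(z\mp\Delta,u)$, so $\operatorname{sign}(w_*^\top x)$ is again a Bayes classifier.

Let $\angle(w)$ be the angle between $\Sigma^{1/2}w$ and $\Sigma^{1/2}w_*$. In the Gaussian model, the test error of $w$ is $\Phi(-\Delta\cos\angle(w))$. We define
$$\operatorname{err}(w)=\sin^2\angle(w)\ \text{ if the angle is acute},\qquad \operatorname{err}(w)=1\ \text{ otherwise}.$$

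**Definition 2.2 (Mixup Loss).** Let $1\le D\le n$ and $\mathcal E=\{(i,i+k):i\in[n],\,k\in[D]\}$, with indices modulo $n$. A mixing rule consists of a distribution $\Lambda$ on $[0,1]$ and a function $g:[0,1]\to[0,1]$. For each $e=(i,j)\in\mathcal E$, draw $\lambda_e\sim\Lambda$ independently and put
$$\tilde x_e=g(\lambda_e)x_i+(1-g(\lambda_e))x_j,\qquad \tilde y_e=\lambda_ey_i+(1-\lambda_e)y_j.$$
With $l(z)=\log(1+\exp(-z))$, the loss is
$$\mathcal L^{\rm mix}(w)=\frac1{nD}\sum_{e\in\mathcal E}\Big[\tilde y_e\,l(w^\top\tilde x_e)+(1-\tilde y_e)\,l(-w^\top\tilde x_e)\Big].$$

For $\lambda\sim\Lambda$, put $t=2\lambda-1$ and $b=2g(\lambda)-1$. We assume that $bt\ge0$ and that $\mathbb P(|t|\le1-q)\ge q$ for some $q\in(0,1/2]$. The *width* of the rule is
$$\tau=\inf\{z>0:\ \mathbb E\exp((b^2+t^2)/z^2)\le2\}\le2.$$

The *Beta rule* has $\Lambda=\mathrm{Beta}(\alpha,\alpha)$ and $g(\lambda)=\lambda$, where $\alpha=\infty$ means $\lambda=1/2$. Its moments satisfy
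$$\mathbb Et^{2k}=\prod_{j=1}^k\frac{2j-1}{2\alpha+2j-1}\le\frac{(2k-1)!!}{(2\alpha+1)^k}.\tag{1}$$
Hence $\tau^2\le3/\alpha$. For $\alpha\ge1$ we may take $q=1/2$.

**Comparison to the Setting of Oh and Yun (2023).** They consider the Gaussian model with $D=n$, that is, all $n^2$ pairs. Every rule they allow satisfies our conditions. Their definition includes all finite $\alpha$ and excludes $\alpha=\infty$.

They measure accuracy by Euclidean cosine similarity. If $\operatorname{err}(w)\le\epsilon/\operatorname{cond}(\Sigma)$, then a positive multiple of $w$ is within $\sqrt\epsilon\|w_*\|$ of $w_*$, so that similarity is at least $1-\epsilon$. Since their bounds hide $\Sigma$, our upper bounds transfer to their criterion.

**Notation.** We write $\operatorname{avg}$ for the average over $e\in\mathcal E$, and $\mathbf e_i$ for the standard basis of $\mathbb R^n$. For $z,z'\in\mathbb R^n$, let $\langle z,z'\rangle_n=z^\top z'/n$, $\bar z=\langle\mathbf 1,z\rangle_n$, $\|z\|_n^2=\langle z,z\rangle_n$ and $\|z\|_{4,n}^4=n^{-1}\sum_iz_i^4$. Positive constants $C,c$ may change between lines. They depend only on $K$ and $q$, except in Appendix B, where they may depend on $\limsup d/n$.

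## 3 Concentrated Mixup Eliminates the Curse of Separability

Our first theorem shows that separability enters the sample complexity only when multiplied by the width of the mixing rule.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $\Delta\ge1$. Let $\epsilon,\delta\in(0,1)$ and $\ell=\log(6/\delta)$. Suppose that either*
$$\text{(a)}\qquad n\ge\frac{Cd}{\epsilon\delta}\Big(1+\frac{\tau^2\Delta^2}{D}+\beta^2\tau^4\Delta^2\Big),$$
*or the noise is light-tailed and*
$$\text{(b)}\qquad n\ge\frac{C(d+\ell)}{\epsilon}\Big(1+\frac{\ell\tau^2\Delta^2}{D}+\beta^2\tau^4\Delta^2\Big).$$
*Then, with probability at least $1-\delta$, $\mathcal L^{\rm mix}$ has a unique minimizer $\hat w$, and $\operatorname{err}(\hat w)\le\epsilon$.*

*Proof Sketch.* In whitened coordinates, the empirical loss has curvature bounded below wherever it is at most its value at zero. We prove this by the small-ball method (Mendelson, 2015). We then compare $\hat w$ with the best point $w_0$ on the Bayes ray. The gradient at $w_0$ is $n^{-1}\sum_ir_iU_i$, where the residuals $r_i$ do not involve the $U_i$. Stationarity along the ray bounds the common part of the residuals by $C\|w_0\|$, and the width controls the fluctuations caused by mixing. The full proof is in Appendix A.

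Substituting $\tau^2\le3/\alpha$ gives the following.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, use the Beta rule with $\ell\Delta^2\le\alpha\le\infty$ and any $D\ge1$. Then $n\ge Cd/(\epsilon\delta)$ examples suffice. For light-tailed noise, $n\ge C(d+\ell)/\epsilon$ examples suffice. The constant depends only on $K$.*

In particular, Midpoint Mixup needs no knowledge of $\kappa$, and it needs only the $n$ midpoints of consecutive examples. The same argument covers $n<d$ when the target is sparse.

**Corollary 3.3.** *Suppose $w_*$ has at most $d_0$ nonzero entries, and minimize $\mathcal L^{\rm mix}$ over such vectors. Under condition (b) of Theorem 3.1 with $d_0\log(3d/d_0)$ in place of $d$, with probability at least $1-\delta$ a minimizer exists and every minimizer has error at most $\epsilon$.*

**Comparison with the Quadratic Bound.** In the setting of Oh and Yun, condition (b) holds once
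$$n\ge C\Big(\frac{d+\ell}{\epsilon}+\tau\Delta\sqrt{\frac{\ell(d+\ell)}{\epsilon}}\Big).$$
Even for a fixed rule, this replaces $\kappa^2/\epsilon^4$ by $1/\epsilon+\sqrt{\kappa/\epsilon}$. Narrowing the rule removes the second term.

**Intuition on the Role of the Midpoint.** Let $m_i=s_iw^\top x_i/2$ be the margins. Up to a constant, the midpoint of two examples from different classes contributes $\log\cosh((m_i-m_j)/2)$ to the loss. This penalizes the variance of the margins. Pairs from the same class reward a large mean margin. Together they imitate Fisher's criterion, to which every example contributes, however far it lies from the boundary.

## 4 The Error of Concentrated Mixup Follows an Exact Law

Let $Q_{n,d}$ denote a ratio $\chi^2_{d-1}/\chi^2_{n-d+2}$ of independent chi-squared variables.

**Theorem 4.1.** *Consider a sequence of Gaussian models, trained with the Beta rule and $D=n$. Suppose that $n,\Delta,\alpha\to\infty$ at arbitrary relative rates, with $\alpha=\infty$ allowed, and that $\limsup d/n<1$. With probability tending to one, $\mathcal L^{\rm mix}$ has a unique minimizer $\hat w$ and $\angle(\hat w)$ is acute. Moreover, on a suitable probability space,*
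$$\tan^2\angle(\hat w)=(1+o_{\mathbb P}(1))\Big(1+\frac{2\Delta^2}{\alpha n}\Big)Q_{n,d}.$$

*Proof Sketch.* At the optimum, the logits of same-class pairs diverge, while those of the other pairs vanish. The stationarity equations therefore reduce to a least squares regression on the $U_i$. The response is $\zeta_i$ plus a sum of the errors $\lambda_e-1/2$ over the pairs that join example $i$ to the other class. Its variance is asymptotic to $1+2\Delta^2/(\alpha n)$. Appendix B bounds the remainders.

**Corollary 4.2.** *Fix $\epsilon\in(0,1)$. In the Gaussian model with the Beta rule and $D=n$, let $d,\Delta,\alpha\to\infty$ and put*
$$n_*=\frac{d}{2\epsilon}\left(1+\sqrt{1+\frac{8\epsilon(1-\epsilon)\Delta^2}{\alpha d}}\right).$$
*Let $n=\lfloor An_*\rfloor$ for a fixed $A>\epsilon$. Then $\mathbb P(\operatorname{err}(\hat w)\le\epsilon)$ tends to $1$ if $A>1$, and to $0$ if $A<1$.*

*Proof.* Since $d\to\infty$ and $n-d\to\infty$, Theorem 4.1 gives $\tan^2\angle(\hat w)=(1+o_{\mathbb P}(1))\Psi(n)$, where $\Psi(n)=\frac d{n-d}(1+\frac{2\Delta^2}{\alpha n})$. The number $n_*$ solves $\Psi(n_*)=\epsilon/(1-\epsilon)$. The claim follows because $n\Psi(n)$ decreases on $(d,\infty)$. ∎

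## 5 No Learner Improves on the Constant of Midpoint Mixup

The next theorem is a reduction to regression with random design. It uses the classical diffuse-prior argument, which Mourtada (2022) and El Hanchi et al. (2024) apply to the exact minimaxity of least squares. The proof is in Appendix C.

**Theorem 5.1.** *Let $2\le d\le n$, $\Delta>0$ and $\epsilon\in(0,1)$. Every learner $\tilde w$, possibly randomized and knowing $\Delta$, satisfies*
$$\inf\ \mathbb P(\operatorname{err}(\tilde w)\le\epsilon)\le\mathbb P\Big(Q_{n,d}\le\frac{\epsilon}{1-\epsilon}\Big).$$
*The infimum is over all Gaussian models with the given $\Delta$, with no restriction on the covariance.*

**Optimality of Mixup.** The same variable $Q_{n,d}$ appears in Theorems 4.1 and 5.1. Thus $1+2\Delta^2/(\alpha n)$ is the asymptotic factor by which concentrated Mixup exceeds the minimax value of $\tan^2\angle$. For fixed $A\in(\epsilon,1)$ and $n=\lfloor Ad/\epsilon\rfloor$, we have $Q_{n,d}\to\epsilon/(A-\epsilon)>\epsilon/(1-\epsilon)$ in probability as $d\to\infty$. Every learner therefore needs $(1-o(1))d/\epsilon$ examples. By Corollary 4.2, Midpoint Mixup succeeds with $(1+o(1))d/\epsilon$.

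## 6 Conclusion

Concentrating the mixing weight near $1/2$ removes the curse of separability under weak moment assumptions. On well-separated Gaussian classes, it also makes Mixup minimax optimal with the sharp constant. The exact law is asymptotic and requires $\Delta,\alpha\to\infty$, and we have not optimized the constants in Theorem 3.1. Whether comparable statements hold for nonlinear models remains open.

## A Proofs for Section 3

The standard facts (F1)–(F7) are stated in Appendix D.

### A.1 Whitened Coordinates

Put $X_i=s_i\sqrt\kappa\,\Sigma^{-1/2}x_i=(\Delta+\zeta_i,U_i)$, and let $X$ have rows $X_i^\top$. Replace the weight vector by $\Sigma^{1/2}w/(2\sqrt\kappa)$, which we again call $w=(\theta,u)$. Then $\angle(w)$ is the Euclidean angle to the positive first axis.

From now on, $\zeta$ and $s$ also denote the vectors $(\zeta_i)$ and $(s_i)$, and $T=\Delta\mathbf 1+\zeta$. For $e=(i,j)$, define
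$$v_e=g(\lambda_e)\mathbf e_i+s_is_j(1-g(\lambda_e))\mathbf e_j,\qquad t_e=\lambda_e+s_is_j(1-\lambda_e),$$
$$b_e=v_e^\top\mathbf 1,\qquad\zeta_e=v_e^\top\zeta,\qquad T_e=v_e^\top T,\qquad X_e=X^\top v_e.$$
Call $e$ a *cross* pair if $s_i\ne s_j$, and let $I_e$ indicate this event. Same-class pairs have $b_e=t_e=1$, and cross pairs have $(b_e,t_e)$ distributed as $(b,t)$. Call a cross pair *soft* if $|t_e|\le1-q$. Let $f=\operatorname{avg}(1-I_e)$.

Since $l(2z)=\log(2\cosh z)-z$, the Mixup loss equals $\log2+L(w)$, where
$$L(w)=\operatorname{avg}\big[\log\cosh(w^\top X_e)-t_ew^\top X_e\big].$$
For numbers $(\phi_e)$ and $m\in\mathbb R^n$, put
$$\mathcal A[\phi_e]=\frac1D\sum_e\phi_ev_e,\qquad r(m)=\mathcal A[\tanh(v_e^\top m)-t_e].$$
Then
$$\nabla L(w)=\tfrac1nX^\top r(Xw),\qquad|r_i(m)|\le4,\qquad\bar r(m)=\operatorname{avg}\,b_e(\tanh(v_e^\top m)-t_e).\tag{2}$$
In particular,
$$\bar r(a\mathbf 1)=-f(1-\tanh a)+\operatorname{avg}\,I_eb_e(\tanh(ab_e)-t_e).\tag{3}$$
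As $\tanh$ is 1-Lipschitz,
$$|r_i(m+z)-r_i(m)|\le N_i(z):=2|z_i|+\frac1D\sum_{k=1}^D(|z_{i+k}|+|z_{i-k}|).\tag{4}$$

### A.2 Concentration and Curvature

Like Oh and Yun, we handle overlapping pairs by splitting them into families of disjoint pairs.

**Lemma A.1.** *Let $\phi_e$ depend only on $\lambda_e$ and the two examples in $e$. If $\mathbb E\phi_e^2\le C$ for all $e$, then $\operatorname{Var}(\operatorname{avg}\phi_e)\le C/n$. If the $\phi_e$ have sub-exponential norms at most $C$, then $\operatorname{avg}\phi_e$ is within $1/8$ of its mean except with probability $C\exp(-cn)$.*

*Proof.* For each shift $k$, the pairs $(i,i+k)$ form disjoint cycles, so they split into at most three families of disjoint pairs. Terms in one family are independent. The centered sum over a family has $L^2$ norm at most $C\sqrt n$. In the second case, its $L^p$ norm is at most $C(\sqrt{pn}+p)$ by (F3). Apply the triangle inequality over the families. For the second claim, then use Markov's inequality with $p=cn$. ∎

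We say that the mixed sample is *$c_0$-spread* if, for every unit vector $h$, at least $c_0nD$ soft pairs satisfy $|h^\top X_e|\ge c_0$.

**Lemma A.2.** *There is $c_0=c_0(K,q)>0$ such that, for $n\ge Cd$, the sample is $c_0$-spread except with probability $C\exp(-cn)$.*

*Proof.* A pair with $i\ne j$ is soft with probability at least $q/K$. One of its endpoints has weight at least $1/2$ in absolute value. Condition on the labels, on $\lambda_e$, and on the other endpoint. Condition 4 of Assumption 2.1 gives
$$\mathbb P\big(e\text{ is soft and }|h^\top X_e|\ge1/(2K)\big)\ge q/K^2.$$
As $h$ varies, these events form a class of VC dimension $O(d)$. Each shift $k<n$ contains at least $n/3$ disjoint pairs. By (F1), except with probability $\exp(-cn)$, the event occurs for a fraction at least $q/(2K^2)$ of them, simultaneously for all $h$. Take a union bound over these shifts, which make up at least half of all shifts. ∎

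**Lemma A.3.** *Suppose the sample is $c_0$-spread, and let*
$$\mathcal K=\{w:\operatorname{avg}\,\mathbf 1_{\rm soft}|w^\top X_e|\le1/q\}.$$
*Then $\{L\le0\}\subset\mathcal K$, and $L$ has a unique minimizer. If $w,w'\in\mathcal K$ and $L(w')\le L(w)$, then*
$$\|w'-w\|^2\le C\,|\nabla L(w)^\top(w'-w)|,\tag{5}$$
*where $C$ depends only on $c_0$ and $q$.*

*Proof.* From $\log\cosh z\ge|z|-\log2$ we get
$$L(w)\ge q\operatorname{avg}\,\mathbf 1_{\rm soft}|w^\top X_e|-\log2.$$
Hence $\{L\le0\}\subset\mathcal K$. The set $\mathcal K$ is closed and convex. It is bounded because $c_0^2\|w\|\le1/q$ on it. Since $L(0)=0$, a minimizer exists.

For $w\in\mathcal K$, at most $c_0nD/2$ soft pairs have $|w^\top X_e|>2/(c_0q)$. Thus, for every unit $h$,
$$h^\top\nabla^2L(w)h=\operatorname{avg}\,\operatorname{sech}^2(w^\top X_e)(h^\top X_e)^2\ge\frac{c_0^3}2\operatorname{sech}^2\frac2{c_0q}.$$
Strong convexity on $\mathcal K$ gives uniqueness and (5). ∎

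### A.3 Proof of Theorem 3.1

Let $\mathcal F$ be the $\sigma$-field generated by all $s_i$, $\zeta_i$ and $\lambda_e$.

**Step 1: The Best Point on the Bayes Ray.** Put $a_1=1/(4(1+K))$. Let $\Omega\in\mathcal F$ be the event that $L(\theta,0)$ has a unique minimizer $\theta_0$ and
$$a:=\theta_0\Delta\ge a_1,\qquad f\ge\tfrac14,\qquad\tfrac1n\textstyle\sum_i|\zeta_i|\le\sqrt K+1,\qquad\operatorname{avg}\,I_e(b_e^2+t_e^2)\le2\tau^2.$$
We claim that $\Omega$ holds and the sample is $c_0$-spread, except with probability $C/n$ in case (a) and $C\exp(-cn)$ in case (b).

Lemmas A.2 and A.3, the latter restricted to the first axis, give spread and the existence and uniqueness of $\theta_0$. The last three inequalities follow from Lemma A.1, since $\mathbb Ef\ge1/2$ and $\mathbb E(b^2+t^2)\le\tau^2$. The last is trivial if $\tau=0$.

For the first inequality, consider
$$\Delta^{-1}\partial_\theta L(a_1/\Delta,0)=\operatorname{avg}\,\big(\tanh(a_1T_e/\Delta)-t_e\big)T_e/\Delta.$$
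Each term is bounded by $2(1+|\zeta_i|+|\zeta_j|)$. Its mean is at most
$$a_1\mathbb ET_e^2/\Delta^2-\mathbb Et_eb_e\le a_1(1+K)-\tfrac12=-\tfrac14.$$
By Lemma A.1, the derivative is negative with the claimed probability, and then $a\ge a_1$. This proves the claim. Under (a) or (b), the exceptional probability is at most $\delta/2$.

**Step 2: Consequences of Stationarity.** Work on $\Omega$. Put $w_0=(\theta_0,0)$, $r=r(\theta_0T)$ and $r^0=r(a\mathbf 1)$. Stationarity gives $\sum_ir_i(\Delta+\zeta_i)=0$. Hence $|\bar r|\le C/\Delta\le C\theta_0$ by (2). By (4),
$$|r_i-r_i^0|\le\theta_0N_i(\zeta),\qquad|\bar r^0|\le C\theta_0.\tag{6}$$
The last term of (3) is at most $Ca\tau^2$ in absolute value. Therefore
$$1-\tanh a\le C\theta_0(1+\Delta\tau^2).\tag{7}$$

**Step 3: Fluctuations of the Residuals.** Write $r^0=-(1-\tanh a)F+G(a)$, where
$$F=\mathcal A[1-I_e],\qquad G(z)=\mathcal A[I_e(\tanh(zb_e)-t_e)].$$
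Let $D'=\min(D,n-1)$. For deterministic $z$,
$$\mathbb E[F_i\mid s_i]=\frac{D'}D\frac{1+\beta s_i}2+\frac{D-D'}D,\qquad
\mathbb E[G_i(z)\mid s_i]=\frac{D'}D\frac{1-\beta s_i}2\,\mathbb E[b(\tanh(zb)-t)].\tag{8}$$
Because $a$ is random, we bound the fluctuations uniformly in $z$. Define
$$V_i=\tau^2\big|F_i-\mathbb E[F_i\mid s_i]\big|+\sup_{z\ge a_1}\frac{|G_i(z)-\mathbb E[G_i(z)\mid s_i]|}{z}.$$
These variables depend only on the labels and mixing weights. We claim that
$$\|V_i\|_{L^p}\le C\tau\sqrt{p/D}\qquad(p\ge2).\tag{9}$$

Condition on $s_i$, and treat the pairs $(i,i+k)$ and the pairs $(i-k,i)$, $k\le D'$, separately. Each group has independent terms. The pair $(i,i)$, if present, contributes a constant. Fact (F3) handles $F_i$ and the terms $t_e/z$.

What remains is $D^{-1}$ times a centered sum of terms $c_eb_e\psi(z|b_e|)$. Here $c_e=I_e(v_e)_i\in[-1,1]$, and $\psi(x)=\tanh(x)/x$ decreases from $1$ to $0$. Symmetrize with independent signs $\varepsilon_e$, at the cost of a factor 2. Given all other variables, order the terms by $|b_e|$. Summation by parts bounds the supremum over $z$ by the largest absolute partial sum of the $\varepsilon_ec_eb_e$. By (F4), its $p$th moment is at most twice that of the full sum. The full sum has independent centered terms of sub-Gaussian norm at most $\tau$, so (F3) proves (9).

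By (7), (8) and $0\le F_i\le2$, there is a random number $M$, the same for all $i$, with
$$|r_i^0-M|\le C\theta_0\big(1+|\beta|\tau^2\Delta+\Delta V_i\big).$$
Averaging over $i$ and using (6) bounds $|M|$. Consequently, on $\Omega$,
$$|r_i|\le C\theta_0W_i,\qquad W_i:=1+N_i(\zeta)+\Delta\big(|\beta|\tau^2+V_i+\bar V\big).\tag{10}$$

**Step 4: Directional Convergence.** We have $\nabla L(w_0)=(0,n^{-1}\sum_ir_iU_i)$. On the event of Step 1, (5) gives
$$\operatorname{err}(\hat w)\le\frac{\|\hat w-w_0\|^2}{\theta_0^2}\le\frac{C\|\nabla L(w_0)\|^2}{\theta_0^2}.\tag{11}$$
Given $\mathcal F$, the $r_i$ are fixed and the $U_i$ are independent and centered. Condition 3 of Assumption 2.1 gives $\mathbb E[N_i(\zeta)^2\|U_i\|^2]\le Cd$ and $\mathbb E[V_j^2\|U_i\|^2]\le Kd\,\mathbb EV_j^2$. So (9) and (10) yield
$$\mathbb E\Big[\mathbf 1_\Omega\frac{\|\nabla L(w_0)\|^2}{\theta_0^2}\Big]\le\frac C{n^2}\sum_i\mathbb E[W_i^2\|U_i\|^2]\le\frac{Cd}n\Big(1+\frac{\tau^2\Delta^2}D+\beta^2\tau^4\Delta^2\Big).$$
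Markov's inequality proves case (a).

In case (b), each of the following bounds fails on $\Omega$ with probability at most $\delta/6$:
$$\|\nabla L(w_0)\|^2\le C\|r\|_n^2\frac{d+\ell}n,\qquad\|\zeta\|_n\le C,\qquad\|V\|_n\le C\tau\sqrt{\ell/D}.\tag{12}$$
The first follows from (F3) conditionally on $\mathcal F$. The second follows from Lemma A.1. For the third, use (9) with $p=2\ell$ and the inequalities of Minkowski and Markov. Since $\|N(\zeta)\|_n\le4\|\zeta\|_n$, combining (10)–(12) proves case (b). ∎

### A.4 Proof of Corollary 3.3

For each support of size $d_0$, consider the span of $w_*$ and the vectors with that support, mapped to whitened coordinates. There are at most $(3d/d_0)^{d_0}$ such subspaces, each of dimension at most $d_0+1$.

Lemmas A.2 and A.3 apply within each subspace, with its dimension in place of $d$. So does the first bound in (12), for the projection of the gradient onto that subspace. A union bound makes these statements simultaneous, with $d_0\log(3d/d_0)$ in place of $d$. In particular, a constrained minimizer exists. Steps 1–3 are unchanged. Since $w_0$ is feasible, every constrained minimizer has $L(\hat w)\le L(w_0)\le0$. Apply (5) in a subspace containing both points. ∎

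## B Proofs for Section 4

We prove Theorem 4.1 in the notation of Appendix A. Here $D=n$, $b_e=t_e$ and $q=1/2$. Put
$$\sigma^2=\frac1{2\alpha+1},\qquad\nu^2=1+\sigma^2\Delta^2,\qquad\omega^2=1+\frac{4\sigma^2\Delta^2}n,\qquad\rho^2=\frac{d-1}n.$$
Then $\sigma\to0$, $\omega\le2\nu$ and $1+\nu/\sqrt n\le C\omega$. Let $Z$ have rows $U_i^\top$, and let $\Xi=(\zeta,Z)$. The matrix $Z$ is independent of $\mathcal F$. By (F2), $\|\Xi\|\le3\sqrt n$ with probability tending to one.

**Step 1: The Sample Is Spread.** Lemma A.2 requires $n\ge Cd$, so we give a separate argument. Choose $\gamma_0<1$ with $d\le\gamma_0n$ eventually, and put $c_1=(1-\sqrt{\gamma_0})/4$. Condition on the labels. With probability tending to one, each class has at least $n/3$ examples.

Delete a fixed set of at most $2c_2n$ rows of $\Xi$, and center the remaining rows within each class. The result has the singular values of a standard Gaussian matrix with at least $(1-2c_2)n-2$ rows. For small $c_2$ and large $n$, (F2) shows that its least singular value is at least $2c_1\sqrt n$, except with probability $\exp(-c_1^2n/2)$. If $c_2$ is small enough, a union bound makes this true for all deleted sets.

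On that event, fix a unit $h$ and put $m=Xh=\Delta h_1\mathbf 1+\Xi h$. One of the classes has the following property: for every $z\in\mathbb R$, more than $c_2n$ of its members satisfy $|m_i-z|>c_1$. Otherwise, deleting at most $c_2n$ members of each class and centering would leave a vector of norm at most $c_1\sqrt n$.

Fix $j$ in the other class and a value of $\lambda$. Order the pair so that $i$ receives weight $\max(\lambda,1-\lambda)$. Then $|h^\top X_e|\ge c_1/2$ for at least $c_2n$ choices of $i$. Thus, given the data, the expected fraction of pairs that are soft and satisfy this inequality is at least $c_2/6$. Given the data, the $n^2$ mixed points are independent. By (F1), the actual fraction is within $o_{\mathbb P}(1)$ of its expectation, uniformly in $h$. Hence the sample is $c$-spread with probability tending to one, and Lemma A.3 applies.

**Step 2: The Scale of the Minimizer.** Write $\hat w=(\hat\theta,\hat u)$ and $\hat a=\hat\theta\Delta$. We show that, in probability,
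$$\|\hat w\|\to0,\qquad\hat a\to+\infty,\qquad\hat\theta\nu\to0.\tag{13}$$

Put $z_e=w^\top X_e$. The function $L+f\log2$ averages $\log(1+\exp(-2z_e))$ on same-class pairs and $\log\cosh z_e-t_ez_e$ on cross pairs. At $w=(A/\Delta,0)$, with $A$ fixed, it is at most $\exp(-2A)+o_{\mathbb P}(1)$. As $A$ is arbitrary, its minimum is at most $o_{\mathbb P}(1)$.

For $|t|\le1$,
$$\inf_z(\log\cosh z-tz)=-\tfrac{1+t}2\log(1+t)-\tfrac{1-t}2\log(1-t)\ge-t^2.$$
For $|t|\le1/2$, applying this to $2t$ gives $\log\cosh z-tz\ge\frac12\log\cosh z-2t^2$. Since $\operatorname{avg}I_et_e^2=o_{\mathbb P}(1)$, at $\hat w$ we obtain
$$\operatorname{avg}\big[(1-I_e)\log(1+\exp(-2z_e))+\tfrac12\mathbf 1_{\rm soft}\log\cosh z_e\big]=o_{\mathbb P}(1).\tag{14}$$

Spread now implies $\|\hat w\|\to0$. Thus $\operatorname{avg}|z_e-\hat ab_e|\le2\|\Xi\hat w\|_n\to0$. Both functions in (14) are Lipschitz, so we may replace $z_e$ there by $\hat ab_e$. The first term then gives $\hat a\to+\infty$. By (1), the Paley–Zygmund inequality and Lemma A.1, a fraction at least $1/20$ of the pairs are soft with $|t_e|\ge\sigma/2$, with probability tending to one. The second term therefore gives $\hat a\sigma\to0$. This proves (13).

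**Step 3: Linearizing the Residuals.** For $z\in\mathbb R^n$,
$$r(\hat\theta T+z)-r(\hat\theta T)=\mathcal A[J_ev_e^\top z],\qquad J_e=\int_0^1\operatorname{sech}^2(\hat\theta T_e+xv_e^\top z)\,dx.\tag{15}$$
The function $\operatorname{sech}^2$ is 1-Lipschitz. So whenever $\|z\|_n=o_{\mathbb P}(1)$, (13) gives
$$\operatorname{avg}|J_e-I_e|\le\operatorname{sech}^2\hat a+\hat a\operatorname{avg}I_e|t_e|+2\hat\theta\|\zeta\|_n+2\|z\|_n=o_{\mathbb P}(1).\tag{16}$$

Put $v_e^0=(\mathbf e_i-\mathbf e_j)/2$ and $H=n^{-1}\sum_eI_ev_e^0v_e^{0\top}$. Substituting $I_e=(1-s_is_j)/2$ gives
$$4(Hz)_i=z_i-\bar z+s_i\langle s,z\rangle_n-\bar s\,s_iz_i.\tag{17}$$
On cross pairs, $v_e=v_e^0+t_e(\mathbf e_i+\mathbf e_j)/2$. Hence the entries of $J_ev_ev_e^\top-I_ev_e^0v_e^{0\top}$ are bounded by $C\eta_e$, where $\eta_e=|J_e-I_e|+I_e|t_e|\le2$. Two applications of Cauchy–Schwarz give
$$\|\mathcal A[J_ev_e^\top z]-Hz\|_n^2\le C\operatorname{avg}\,\eta_e^2(z_i^2+z_j^2)\le C(\operatorname{avg}\eta_e^4)^{1/2}\|z\|_{4,n}^2.$$
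Therefore, for any random $z$ and any weights $J_e\in[0,1]$ with $\operatorname{avg}|J_e-I_e|=o_{\mathbb P}(1)$,
$$\|\mathcal A[J_ev_e^\top z]-z/4\|_n\le o_{\mathbb P}(1)\|z\|_{4,n}+|\bar z|+|\langle s,z\rangle_n|.\tag{18}$$

We also need two scalar estimates. Stationarity in $\theta$ and (2) give $\bar r(X\hat w)=O_{\mathbb P}(1/\Delta)=o_{\mathbb P}(\hat\theta)$. Apply (15) with $z=Z\hat u$. The mean of its right side is $\operatorname{avg}J_eb_ev_e^\top z$, and $\operatorname{avg}J_e^2b_e^2=o_{\mathbb P}(1)$ by (16) and $\sigma\to0$. Cauchy–Schwarz gives the first estimate below. The second then follows from (3) and (4):
$$\bar r(\hat\theta T)=o_{\mathbb P}(\|\hat w\|),\qquad1-\tanh\hat a=O_{\mathbb P}(\|\hat w\|+\hat a\sigma^2).\tag{19}$$

**Step 4: The Effective Response.** Define the $\mathcal F$-measurable vector
$$Y=\zeta+\frac{4\Delta}n\sum_eI_et_ev_e^0.$$
Given the labels, $Y$ is a linear image of independent centered variables, each of kurtosis at most 3 by (1). Its covariance is $\mathrm{Id}+16\sigma^2\Delta^2H/n$. By (17), $\|H\|\le1$ and $\operatorname{tr}H=n(1-\bar s^2)/4$. So the covariance has norm at most $4\omega^2$, and the conditional variance of $\|Y\|_n^2$ is at most $C\omega^4/n$. It follows that
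$$\|Y\|_n=(1+o_{\mathbb P}(1))\omega,\qquad\|Y\|_{4,n}=O_{\mathbb P}(\omega),\qquad|\bar Y|+|\langle s,Y\rangle_n|=o_{\mathbb P}(\omega).\tag{20}$$

Let $P$ be the orthogonal projection onto the column space of $Z$. By rotation invariance, every $\mathcal F$-measurable vector $R$ satisfies
$$\mathbb E[\|PR\|_n^2\mid\mathcal F]=\rho^2\|R\|_n^2.\tag{21}$$
Also $PY=BY+\sqrt{B(1-B)}\,\|Y\|Y^\circ$, where $B=\|PY\|^2/\|Y\|^2$ has mean $\rho^2$. Given $\mathcal F$, the vector $Y^\circ$ is uniform on the unit sphere of $Y^\perp$. Thus $\mathbb E[(h^\top Y^\circ)^4\mid\mathcal F]\le3\|h\|^4/(n-1)^2$ for $\mathcal F$-measurable $h$. Taking $h=\mathbf e_i,\mathbf 1,s$ and using (20), we get
$$\|PY\|_{4,n}=O_{\mathbb P}(\rho\omega),\qquad|\langle\mathbf 1,PY\rangle_n|+|\langle s,PY\rangle_n|=o_{\mathbb P}(\rho\omega).\tag{22}$$

**Step 5: Expansion on the Bayes Ray.** We prove
$$\big\|Pr(\hat\theta T)-\hat\theta PY/4\big\|_n=o_{\mathbb P}(\hat\theta\rho\omega+\|\hat u\|).\tag{23}$$
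Let $\phi_e(\theta)=\tanh(\theta T_e)/\theta-T_e$ on cross pairs, and $\phi_e(\theta)=(\tanh(\theta T_e)-\tanh(\theta\Delta))/\theta$ on same-class pairs. Then
$$r(\theta T)=\theta\mathcal A[I_eT_e]+\theta\mathcal A[\phi_e(\theta)]-\mathcal A[I_et_e]-(1-\tanh(\theta\Delta))\mathcal A[1-I_e].\tag{24}$$

Write $\Pi z=z-\bar z\mathbf 1$. Let $T_\times$ have the law of $T_e$ on a cross pair, so that $\|T_\times\|_{L^6}\le C\nu$ by (1). For smooth $\psi$,
$$\mathbb E\|\Pi\mathcal A[I_e\psi(T_e)]\|_n^2\le C\big(\mathbb E\psi'(T_\times)^2+n^{-1}\mathbb E\psi(T_\times)^2\big).\tag{25}$$
Indeed, all coordinates of $\mathcal A[I_e\psi(T_e)]$ have the same mean, so it suffices to bound the variance of coordinate $i$. Given $(s_i,\zeta_i)$, the sums over pairs $(i,j)$ and over pairs $(j,i)$ each have independent terms. This gives the second term of (25). Since the classes are balanced, the conditional mean depends only on $\zeta_i$. Applying (F5) to it gives the first term.

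For sums whose coefficients depend only on $I_e$ and $\lambda_e$, the conditional mean is constant. The same argument then gives
$$\|\Pi\mathcal A[I_et_e]\|_n=O_{\mathbb P}(\sigma/\sqrt n),\qquad\|\Pi\mathcal A[1-I_e]\|_n=O_{\mathbb P}(1/\sqrt n).\tag{26}$$

For the first term of (24), we have
$$\mathcal A[I_eT_e]=\frac{Y-\zeta}4+\frac\Delta{2n}\sum_eI_et_e^2(\mathbf e_i+\mathbf e_j)+\mathcal A[I_ev_e^\top\zeta].$$
After centering, the middle term has norm $O_{\mathbb P}(\Delta\sigma^2/\sqrt n)=o_{\mathbb P}(\omega)$, as in (26). By (18) with $J_e=I_e$, the last term is within $o_{\mathbb P}(1)$ of $\zeta/4$. Together with (20), this gives
$$\|\Pi\mathcal A[I_eT_e]-Y/4\|_n=o_{\mathbb P}(\omega).\tag{27}$$

The second term of (24) needs a bound uniform in $\theta$, because $\hat\theta$ depends on $Z$. By (13), there are deterministic $0<\theta_-\le\theta_+\le1$ such that $\theta_-\Delta\to\infty$, $\theta_+\nu\to0$ and $\mathbb P(\theta_-\le\hat\theta\le\theta_+)\to1$. Split $\Pi\mathcal A[\phi_e(\theta)]=R_\times(\theta)+R_=(\theta)$ into its cross and same-class parts.

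The cross part extends continuously by $R_\times(0)=0$. Its derivative has the form in (25), with $\psi(x)=\partial_\theta(\tanh(\theta x)/\theta)$. Here $\psi(0)=0$ and $|\psi'(x)|=|\partial_\theta\operatorname{sech}^2(\theta x)|\le2\theta x^2$. Thus
$$\mathbb E\|R_\times'(\theta)\|_n\le C\theta\nu^2(1+\nu/\sqrt n)\le C\theta\nu^2\omega.$$

On same-class pairs, $\phi_e(\theta)=\zeta_e\int_0^1\operatorname{sech}^2(\theta(\Delta+x\zeta_e))\,dx$. Given the labels and weights, $\zeta_e$ is centered Gaussian with variance at most one. We use $\operatorname{sech}^2x\le4\exp(-2x)$, $|(\operatorname{sech}^2)'|\le2\operatorname{sech}^2$ and $\|\mathcal A[\phi_e]\|_n^2\le4\operatorname{avg}\phi_e^2$. For $\theta\le1$, these give
$$\mathbb E\|R_=(\theta)\|_n\le C\exp(-2\theta\Delta),\qquad\mathbb E\|R_='(\theta)\|_n\le C\Delta\exp(-2\theta\Delta).$$
Integrate $PR_\times'$ from $0$ and $PR_='$ from $\theta_-$, applying (21) at each fixed $\theta$. We obtain
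$$\mathbb E\sup_{\theta_-\le\theta\le\theta_+}\|P\Pi\mathcal A[\phi_e(\theta)]\|_n\le C\rho\big(\theta_+^2\nu^2\omega+\exp(-2\theta_-\Delta)\big)=o(\rho\omega).\tag{28}$$

Finally, write $Pr=\bar r\,P\mathbf 1+P\Pi r$ and use (24) at $\hat\theta$. The vector $\mathbf 1$ and the vectors in (26) and (27) are $\mathcal F$-measurable, so (21) applies to them. With (19) and (28), the left side of (23) is at most
$$\rho\Big[o_{\mathbb P}(\|\hat w\|+\hat\theta\omega)+O_{\mathbb P}\Big(\frac{\sigma+\|\hat w\|+\hat a\sigma^2}{\sqrt n}\Big)\Big].$$
Now $\hat a\sigma/\sqrt n\le\hat\theta\omega$, $\hat a\to\infty$ and $\sigma\to0$. This proves (23).

**Step 6: Comparison with Least Squares.** Let $Z^+=(Z^\top Z)^{-1}Z^\top$. Put $u_1=-\hat\theta Z^+Y$, $w_1=(\hat\theta,u_1)$ and $z=Zu_1=-\hat\theta PY$. By (13) and (20), $\|z\|_n=o_{\mathbb P}(1)$ and $\operatorname{avg}I_e|w_1^\top X_e|=o_{\mathbb P}(1)$. So $w_1\in\mathcal K$ with probability tending to one.

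By (15), (16), (18) and (22),
$$\|r(Xw_1)-r(\hat\theta T)+\hat\theta PY/4\|_n=o_{\mathbb P}(\hat\theta\rho\omega).$$
With (23), this gives $\|Pr(Xw_1)\|_n=o_{\mathbb P}(\hat\theta\rho\omega+\|\hat u\|)$. The vectors $\hat w$ and $w_1$ have the same first coordinate, and $Z^\top=Z^\top P$. Hence (5) yields
$$\|\hat u-u_1\|\le C\|n^{-1}Z^\top r(Xw_1)\|=o_{\mathbb P}(\hat\theta\rho\omega+\|\hat u\|).\tag{29}$$

By rotation invariance, $\|Z^+Y\|/\|Y\|$ has the law of $\|Z^+h\|$ for a fixed unit $h$. Take an independent $S\sim\chi^2_n$. By (F6), $Q:=S\|Z^+Y\|^2/\|Y\|^2$ has the law of $Q_{n,d}$. Since $S/n\to1$, (20) gives
$$\|u_1\|^2=(1+o_{\mathbb P}(1))\hat\theta^2\omega^2Q.$$
Also $\rho^2/Q=O_{\mathbb P}(1)$, so $\hat\theta\rho\omega=O_{\mathbb P}(\|u_1\|)$. Thus (29) implies $\|\hat u\|=(1+o_{\mathbb P}(1))\|u_1\|$. The angle is acute by (13), and
$$\tan^2\angle(\hat w)=\|\hat u\|^2/\hat\theta^2=(1+o_{\mathbb P}(1))\,\omega^2Q.$$
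Since $\omega^2=(1+o(1))(1+2\Delta^2/(\alpha n))$, the theorem follows. ∎

## C Proofs for Section 5

We prove Theorem 5.1. For $\gamma\in\mathbb R^{d-1}$, consider the Gaussian model
$$sx=(\Delta+\gamma^\top U+\zeta,\ U),\qquad(\zeta,U)\sim N(0,\mathrm{Id}).$$
Its separation is $\Delta$, and its Bayes direction is $(1,-\gamma)$. For $w=(\theta,u)$ in these original coordinates,
$$s\,w^\top x=\theta(\Delta+\zeta)+(\theta\gamma+u)^\top U.$$
So $\operatorname{err}(w)\le\epsilon$ exactly when $\theta>0$ and $\|\gamma+u/\theta\|^2\le\epsilon/(1-\epsilon)$.

Give $\gamma$ the prior $N(0,A\,\mathrm{Id})$. The data consist of the labels, which carry no information about $\gamma$, the matrix $Z$, and the vector $Z\gamma+\zeta$. The posterior is Gaussian with covariance $(Z^\top Z+A^{-1}\mathrm{Id})^{-1}$. By (F7), a ball of given radius has the largest posterior mass when centered at the posterior mean. The success probability of any learner, averaged over the prior, is therefore at most
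$$\mathbb P\Big(\Gamma^\top(Z^\top Z+A^{-1}\mathrm{Id})^{-1}\Gamma\le\frac\epsilon{1-\epsilon}\Big),$$
where $\Gamma$ is standard Gaussian and independent of $Z$. The infimum over models is at most this average. Let $A\to\infty$ and apply (F6). ∎

## D Technical Lemmas

We use the following standard results, with absolute constants.

**(F1) VC inequality.** For $N$ independent points and a class of sets of VC dimension $V\ge1$, all empirical frequencies are within $C\sqrt{V/N}+z$ of their expectations, except with probability $\exp(-2Nz^2)$. This combines Vershynin (2018, Section 8.3) with the bounded differences inequality. The proof by symmetrization does not require identical distributions.

**(F2) Gaussian singular values** (Davidson and Szarek, 2001). For an $N\times d$ standard Gaussian matrix with $N\ge d$, each of the bounds $s_{\min}\ge\sqrt N-\sqrt d-z$ and $s_{\max}\le\sqrt N+\sqrt d+z$ fails with probability at most $\exp(-z^2/2)$.

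**(F3) Sub-Gaussian and sub-exponential bounds** (Vershynin, 2018). Let $p\ge2$. A sum of $N$ independent centered variables has $L^p$ norm at most $CM\sqrt{pN}$ if their sub-Gaussian norms are at most $M$. The bound is $CM(\sqrt{pN}+p)$ if their sub-exponential norms are at most $M$. If $R\in\mathbb R^k$ satisfies $\mathbb E\exp(h^\top R)\le\exp(M^2\|h\|^2)$ for all $h$, then $\|R\|^2\le CM^2(k+z)$ except with probability $\exp(-z)$.

**(F4) Lévy's inequality** (Ledoux and Talagrand, 1991). Partial sums $S_k$ of independent symmetric variables satisfy $\mathbb P(\max_{k\le N}|S_k|>z)\le2\mathbb P(|S_N|>z)$.

**(F5) Gaussian Poincaré inequality** (Boucheron et al., 2013). For $\zeta\sim N(0,1)$ and continuously differentiable $\psi$, $\operatorname{Var}\psi(\zeta)\le\mathbb E\psi'(\zeta)^2$.

**(F6) Hotelling's law** (Muirhead, 1982, Section 3.2). Let $Z\in\mathbb R^{n\times(d-1)}$, $\Gamma\in\mathbb R^{d-1}$ and $\Gamma'\in\mathbb R^n$ be independent and standard Gaussian, with $d\le n$. Then $\Gamma^\top(Z^\top Z)^{-1}\Gamma$ and $\|Z^+\Gamma'\|^2$ both have the law of $Q_{n,d}$.

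**(F7) Anderson's inequality** (Anderson, 1955). A centered Gaussian measure gives a symmetric convex set at least as much mass as any translate of that set.
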